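# Can One Hear a Single Qubit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ancilla qubit coupled to a Haar-random Floquet environment of dimension $D_0\gg1$ changes ensemble-averaged correlation functions at relative order one. We ask how much of the qubit can be detected in the complete list of quasienergies of one realization. We prove a dichotomy as $D_0\to\infty$, for an ancilla of fixed dimension and any coupling that is independent of the environment unitary and whose reduced channel converges to a deterministic limit $\Phi$. If the numbers $\mathrm{Tr}\,\Phi^t$ are positive and tend to one, the joint law of all quasienergies approaches, in total variation, a circular unitary ensemble (CUE) with an explicit smooth pair interaction. No test then tells it from the CUE with certainty. Otherwise some test succeeds with probability tending to one. The Gaussian spin-flip coupling belongs to the first case at every fixed nonzero strength, but is never completely inaudible. Other couplings reproduce the CUE spectrum in total variation while violating freeness at order one.

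---

Spectral statistics are the standard evidence that a quantum system behaves like a random matrix. The usual probes, such as form factors and spacing distributions, each retain a small part of the information in a spectrum. Agreement in these probes leaves open whether some other function of the levels would expose the structure of the system.

Altland, Divi, Micklitz and Rezaei [1] recently studied a minimal structure of this kind: one qubit attached to a Haar-random Floquet environment. Using field theory and numerics, they found that the form factor forgets the qubit after its relaxation time, while deviations from free probability persist in the stationary states. The Floquet operator of their model has $3D_0^2$ real parameters in a group of dimension $4D_0^2$, so one look at the matrix identifies the qubit. Would one look at its eigenvalues, known to infinite precision, do so too?

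The methods closest to this problem leave the question open. Large-dimension calculations for random circuits give correlators and form factors at fixed times [2,3]. Recent universality theorems based on loop equations describe a bounded number of neighboring levels [4,5]. Figalli and Guionnet [6] obtained the joint law of all eigenvalues of several-matrix models, but only for small perturbations of invariant ensembles, with an explicit matrix density. In mesoscopic physics, joint laws with a modified level interaction have been used as an ansatz, matched to the two-point function [7,8].

In this Letter we determine the asymptotic joint law of all quasienergies of the ancilla model. The coupling need not be small or random. Under a necessary and sufficient condition on the reduced channel of the ancilla, the law is mutually contiguous with the CUE, and the ansatz of Refs. [7,8] becomes exact in total variation.

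*Model:—* On $\mathbb C^{D_0}\otimes\mathbb C^d$, with $d$ fixed and $D=dD_0$, consider

$$U=V\,(U_0\otimes 1_d).\tag{1}$$

Here $U_0$ is Haar distributed, and the unitary $V$ is deterministic or independent of $U_0$. We write $\langle\cdots\rangle=D^{-1}\mathrm{tr}(\cdots)$, $B(t)=U^tBU^{-t}$ and $p_t=\mathrm{tr}\,U^t$. The coupling defines a channel on $d\times d$ matrices,

$$\Phi_V(b)=D_0^{-1}\,\mathrm{tr}_{D_0}\big[V(1\otimes b)V^\dagger\big].$$

We assume that $\Phi_V$ converges in probability to a deterministic channel $\Phi$ as $D_0\to\infty$, and put

$$s_t=\mathrm{Tr}\,\Phi^t,\tag{2}$$

where $\mathrm{Tr}$ is the trace of a linear map on matrices. At fixed $t\ge1$, the form factor $K(t)=\mathbb E|\langle U^t\rangle|^2$ obeys $D^2K(t)\to ts_t$, so $s_t\ge0$. The condition that decides our question is

$$s_t>0\ \text{ for all }t\ge1,\qquad s_t\to1\ \text{ as }t\to\infty.\tag{3}$$

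Its second half says that the ancilla relaxes: all eigenvalues of $\Phi$ on traceless matrices lie inside the unit circle.

*Joint law:—* Let $P_U$ be the law of the eigenphases $\theta_1,\dots,\theta_D$ of $U$, and $P_{\rm CUE}$ the law for a Haar unitary of dimension $D$. We compare laws by $\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|$. When (3) holds, define

$$S=\sum_{t\ge1}\Big(1-\frac1{s_t}\Big)\frac{|p_t|^2}{t},\qquad Z=\prod_{t\ge1}s_t .\tag{4}$$

**Theorem.** *Let $d$ be fixed, let $V$ be independent of $U_0$, and let $\Phi_V\to\Phi$ in probability, with $\Phi$ deterministic.*

*(a) If (3) holds, then*

$$\big\|P_U-Z^{-1}e^{S}P_{\rm CUE}\big\|_{\rm TV}\to0 .\tag{5}$$

*The laws $P_U$ and $P_{\rm CUE}$ are mutually contiguous: a sequence of events has probability tending to zero under one exactly when it does under the other. With $x_t$ independent exponential variables of mean one,*

$$\|P_U-P_{\rm CUE}\|_{\rm TV}\to\delta_\Phi=\tfrac12\,\mathbb E\Big|1-\prod_{t\ge1}s_t^{-1}e^{(1-1/s_t)x_t}\Big|<1,\tag{6}$$

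*and $\delta_\Phi=0$ exactly when $s_t=1$ for all $t\geq1$.*

*(b) If (3) fails, then $\|P_U-P_{\rm CUE}\|_{\rm TV}\to1$.*

The proof is given in the Supplemental Material. Written out, the density in (5) is proportional to

$$\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2\;\exp\Big[\sum_{j,l}\sum_{t\ge1}\Big(1-\frac1{s_t}\Big)\frac{\cos t(\theta_j-\theta_l)}{t}\Big].$$

Of the $D^2$ parameters of the coupling, only the $d^2-1$ nontrivial eigenvalues of $\Phi$ survive. For a qubit these are three numbers.

Under (3), contiguity also transfers every spectral property that the CUE has with probability tending to one. The smallest gap of $U$ is of order $D^{-4/3}$, and the largest is $(1+o(1))\sqrt{32\ln D}/D$ [9]. The maximum of $\ln|\det(z-U)|$ on the unit circle is $\ln D-\frac34\ln\ln D+O(1)$ [10]. These statements hold in probability.

*Detecting the qubit:—* Suppose we are handed one spectrum, drawn with equal probability from $P_U$ or $P_{\rm CUE}$, and (3) holds. By (5), an asymptotically optimal test announces an ancilla when $S>\ln Z$. Its success probability tends to $(1+\delta_\Phi)/2<1$. The weights in $S$ decay exponentially with $t$, so the fine structure of the spectrum adds nothing to the early-time traces.

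The coupling of Ref. [1] is $V=e^{-i(W\otimes\sigma^++W^\dagger\otimes\sigma^-)}$, where $W$ has independent complex Gaussian entries of variance $\gamma/D_0$. For every fixed $\gamma>0$ we find

$$s_t=1+2\lambda_\perp^t+\lambda_3^t,\qquad \lambda_\perp=\frac{J_1(2\sqrt\gamma)^2}{\gamma},\qquad \lambda_3=\frac{J_1(4\sqrt\gamma)}{2\sqrt\gamma},\tag{7}$$

with $J_1$ a Bessel function. At small $\gamma$ this gives the decay rates $\gamma,\gamma,2\gamma$ of Ref. [1]. Condition (3) always holds, and $\lambda_\perp$ and $\lambda_3$ never vanish together. Hence

$$0<\delta_\Phi<1\qquad\text{for every }\gamma>0.\tag{8}$$

The relative entropy of the two limiting laws in (6) is $\sum_t(s_t-1-\ln s_t)$. It behaves as $(\frac52-\frac{\pi^2}{6})/\gamma$ for $\gamma\to0$ and vanishes for $\gamma\to\infty$. The strong-coupling equivalence to a single random matrix ensemble anticipated in Ref. [1] is thus approached by the spectrum, but not attained at any finite $\gamma$.

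Both extremes occur for other couplings. First let $V=\sum_{i=1}^3\Pi_i\otimes\sigma_i$, where the $\Pi_i$ are projectors of equal rank summing to the identity. Then $s_t=1+3(-1/3)^t$. The qubit relaxes quickly, but $s_1=0$, and the identity $\mathrm{tr}\,U=0$ gives it away.

Next let $V$ be a controlled-$Z$ gate between the ancilla and one environment qubit, followed by a Hadamard gate on the ancilla. The channel maps $\sigma_3\mapsto\sigma_1\mapsto0$ and $\sigma_2\mapsto0$. Thus $s_t=1$ for all $t\ge1$, and asymptotically no spectral test beats a coin toss. Yet $U\sigma_3U^\dagger=\sigma_1$ exactly. We therefore have $\langle\sigma_1\sigma_3(1)\rangle=1$ where freeness predicts zero, and every stationary state has equal expectation values of $\sigma_1$ and $\sigma_3$.

*Mechanism:—* Haar measure on $U(D)$ is characterized by integration by parts in $D^2$ directions. Our ensemble permits this only in the $D_0^2$ directions of the environment. However, spectral observables are invariant under conjugation by $U$, so we may also use the environment directions at any other time.

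The ancilla algebras at widely separated times are nearly free. This lets us assemble the identity on all $D^2$ directions from environment directions, with a remainder that is small in the *unnormalized* Hilbert–Schmidt norm. Differentiating the coefficients of this construction produces the force $\nabla S$. A dimension-free estimate then converts the resulting Ward identity into (5). Only times of order $D^{1/20}$ enter, and no estimate on the scale of the level spacing is needed.

*Summary and Discussion:—* An ancilla of fixed dimension obeying (3) leaves a finite amount of information in the quasienergy spectrum, all of it contained in the statistic $S$. Our last example sharpens the distinction between ergodicity and freeness drawn in Ref. [1]: even the complete joint law of the levels cannot certify freeness.

We have not obtained a rate of convergence, and we have not determined the joint law for couplings $\gamma$ that vanish with $D_0$. Total variation also does not control averages of unbounded quantities, so (5) makes no prediction for the small corrections to $K(t)$ near the Heisenberg time.

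---

# Supplemental Material

## I. Ward identities and freeness of distant times

### A. Notation

In Secs. I–IV the coupling $V$ is deterministic, with $\Phi_V\to\Phi$. This suffices. A conclusion valid for all such sequences holds uniformly over couplings with $\|\Phi_V-\Phi\|\le\delta_D$, for any $\delta_D\to0$, and can then be averaged over $V$. The tests used for part (b) depend only on $\Phi$.

We write $|\cdot|$ for the unnormalized Hilbert–Schmidt norm, both of matrices and of linear maps on matrices. Matrix-valued error terms $O(\cdot)$ refer to the operator norm $\|\cdot\|$.

Identify an ancilla matrix $b$ with $1\otimes b$. Let $\sigma_0=1,\sigma_1,\dots,\sigma_{d^2-1}$ be a Hermitian basis of ancilla matrices with $\langle\sigma_\mu\sigma_\nu\rangle=\delta_{\mu\nu}$. The index $i$ always excludes $0$. The conditional expectation onto the ancilla algebra at time $h$ is the contraction

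$$E_hy=\sum_\mu\sigma_\mu(h)\langle\sigma_\mu(h)y\rangle .$$

By definition, $E_h[b(h+1)]=(\Phi_Vb)(h)$ and $E_h[b(h-1)]=(\Phi_V^\dagger b)(h)$.

Let $e_k$ be a Hermitian basis of $M_{D_0}\otimes1$ with $\mathrm{tr}(e_ke_l)=\delta_{kl}$, and let $\Pi$ be the orthogonal projection onto this subspace. The completeness relations are

$$\sum_ke_k\,y\,e_k=\frac1{d^2}\sum_\mu\sigma_\mu\,\mathrm{tr}(\sigma_\mu y),\qquad \Pi y=\sum_ke_k\,\mathrm{tr}(e_ky)=\frac1{d^2}\sum_\mu\sigma_\mu y\sigma_\mu .\tag{S1}$$

For Hermitian $\xi$, put $\partial_\xi F(U)=\frac{d}{ds}F(Ue^{is\xi})|_{s=0}$ and $\partial_k=\partial_{e_k}$. For scalar $F$, define $\nabla F$ by $\partial_\xi F=\mathrm{tr}(\xi\nabla F)$. Haar invariance of $U_0$ and the product rule give

$$\mathbb E\,\partial_kF=0,\qquad \partial_\xi\, y(t)=i\sum_{u=1}^t[\xi(u),y(t)]\quad(y\text{ fixed},\ t\ge0).\tag{S2}$$

### B. Concentration

A real $\Lambda$-Lipschitz function on $U(D_0)$, in the Hilbert–Schmidt metric, differs from its mean by more than $r$ with probability at most $2e^{-cD_0r^2/\Lambda^2}$, where $c$ is universal [11]. Set

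$$\ell=\lfloor D^{1/20}\rfloor,\qquad\epsilon=\ell^3/D,\qquad L=4\lceil\ln^2D\rceil .$$

A *word* is a product of $O(1)$ letters $b(t)$, where $b$ is an ancilla matrix of norm $O(1)$ and $t=O(\ell)$. Implied constants may depend on $d$, on $\Phi$ and on the polynomial $q$ fixed in Sec. III. They do not depend on $D$ or on the times.

If $x$ is a word and $u=O(\ell)$, then $\mathrm{tr}(xU^u)$ is $O(\ell\sqrt D)$-Lipschitz in $U_0$. Its mean vanishes for $u\ne0$, by the symmetry $U_0\to e^{i\varphi}U_0$. There are polynomially many words in the basis letters. Hence, on an event $\Omega$ of probability $1-O(e^{-c'\ell^2})$, all of them satisfy

$$\langle x\rangle=\mathbb E\langle x\rangle+O(\ell^2/D),\qquad \mathrm{tr}(xU^u)=O(\ell^2)\quad(u\neq0).\tag{S3}$$

The traces and matrices estimated below are bounded by powers of $D$. The complement of $\Omega$ is therefore negligible in all expectations.

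### C. Cutting a word at a given time

Let $x=y_1\cdots y_{2n}$, where the words $y_j$ have times $\ge h$ for odd $j$ and times $\le h$ for even $j$. Define

$$\mathcal A_h=\sum_{j=0}^{2n-1}(-1)^j\big\langle E_h(y_1\cdots y_j)\,E_h(y_{j+1}\cdots y_{2n})\big\rangle .$$

The term $j=0$ equals $\langle x\rangle$. If the letters are fixed matrices, and $h$ and all times are positive, then on $\Omega$

$$\sum_k\partial_k\,\mathrm{tr}\big(x\,e_k(h)\big)=\frac{iD^2}{d^2}\,\mathcal A_h+O(\ell^5).\tag{S4}$$

To see this, apply (S2) and sort the terms by $u$. For $u=h$, the matrix $e_k(h)$ commutes with itself and with all letters at time $h$. The derivative therefore replaces one odd factor $y_j$ by $i[e_k(h),y_j]$, and (S1) gives the term containing $\mathcal A_h$. Each of the $O(\ell)$ remaining terms is, up to a phase,

$$\sum_k\mathrm{tr}\big(x'e_k(u)x''e_k(h)\big)=\frac1{d^2}\sum_\mu\mathrm{tr}(U^{-h}x'U^u\sigma_\mu)\,\mathrm{tr}(\sigma_\mu U^{-u}x''U^h)$$

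with words $x',x''$ and $u\neq h$. This is $O(\ell^4)$ by (S3).

The left side of (S4) has mean zero, and $\mathcal A_h$ concentrates by (S3). Thus

$$\mathcal A_h=O(\ell^2/D)\quad\text{on }\Omega .\tag{S5}$$

The quantity $\mathcal A_h$ is invariant under a common shift of times and multilinear in the letters. So (S5) also holds for times of either sign, and for bounded letters that depend on $U$. It is a finite-dimensional form of Voiculescu's liberation identity for freeness with amalgamation [12].

**Lemma 1.** *The following hold on $\Omega$.*

*(i) For $0\le t=O(\ell)$, $\langle b'\,b(t)\rangle=\langle b'\,\Phi_V^t b\rangle+O(\epsilon)$.*

*(ii) Assume $s_t\to1$, and take time intervals at mutual distance at least $L/2$. Let $y_1,\dots,y_n$, with $1\le n=O(1)$, be bounded linear combinations of words. Suppose that each $y_j$ has its times in one interval, that neighbors belong to different intervals, and that $\langle y_j\rangle=O(\epsilon)$. Then $\langle y_1\cdots y_n\rangle=O(\epsilon)$.*

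For an environment redrawn at every step, the corresponding late-time freeness was found in Ref. [2].

*Proof.* Let $y$ have times $\ge h+1$. Apply (S5) to $y\,\sigma_\mu(h)$, cut at $h+1$. This gives $E_hy=E_hE_{h+1}y+O(\ell^2/D)$. If $y$ has times $\ge h+r$, with $r=O(\ell)$, we can repeat this $r$ times. The errors add, because the $E_h$ are contractions. Hence

$$E_hy=(\Phi_V^rb)(h)+O(\epsilon),\qquad\text{where }b(h+r)=E_{h+r}y .$$

This proves (i). The same argument applies to times $\le h-r$, with $\Phi_V^\dagger$ in place of $\Phi_V$.

If $s_t\to1$, some power of $\Phi$ is a strict contraction on traceless matrices. There is then a $\rho<1$ such that, for all large $D$ and all $r$,

$$\|\Phi_V^rb-\langle b\rangle\|\le C\rho^r\|b\|,\tag{S6}$$

and likewise for $\Phi_V^\dagger$. Consequently $E_hy=\langle y\rangle+O(\epsilon)$ whenever the times of $y$ lie on one side of $h$, at distance at least $L/4$.

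We next claim that if $y_1,\dots,y_n$ alternate between times $\ge h$ and times $\le h$, and each $E_hy_j$ is $O(\epsilon)$, then $E_h(y_1\cdots y_n)=O(\epsilon)$. We use induction on $n$, the case $n=1$ being the hypothesis. Since $\sigma_\mu(h)$ can be absorbed into $y_n$, it suffices to bound $\langle y_1\cdots y_n\rangle$.

For even $n$, use (S5), after a cyclic rotation if necessary. Every term with $j\ne0$ is $O(\epsilon)$ by induction. For odd $n\ge3$, move $y_n$ to the front and write $y_ny_1=z+E_h(y_ny_1)$, so that $E_hz=0$. The first summand gives an alternating product of length $n-1$. The second is absorbed into $y_2$ and gives one of length $n-2$. This proves the claim.

For two intervals, (ii) follows by placing $h$ in the middle of the gap. For more, use induction on their number. Merge all intervals but the latest into one. Each maximal run of factors from the merged interval has normalized trace $O(\epsilon)$ by induction, so the two-interval case applies. ∎

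We use two consequences of (ii), both on $\Omega$.

*Isolated letters.* Suppose a word contains a traceless letter whose time is at distance at least $L/2$ from the times of all other letters. Then its normalized trace is $O(\epsilon)$. Indeed, rotate that letter to the front. Expand the rest as a scalar plus alternating products of traceless factors from earlier and later times, and apply (ii) to each term.

*Strings.* A *string* of length $m$ is a word $x=x_1\cdots x_m$ with $x_j=\sigma_{i_j}(t_j)$, $t_j\in L\mathbb Z$ and $t_j\ne t_{j+1}$. For strings $x,y$ of lengths $m,m'$ and any $u=O(\ell)$,

$$\langle x^\dagger y(u)\rangle=\delta_{mm'}\prod_{j}\langle x_j\,y_j(u)\rangle+O(\epsilon).\tag{S7}$$

To prove this, choose $u'\equiv u$ modulo $L$ with $|u'|\le L/2$, and use the intervals with endpoints $nL$ and $nL+u'$. If $x_1$ and $y_1(u)$ lie in different intervals, both sides are $O(\epsilon)$. Otherwise split $x_1y_1(u)$ into its normalized trace and a traceless part. The traceless part contributes $O(\epsilon)$, and induction applies to the rest. In particular, a nonempty string has normalized trace $O(\epsilon)$.

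## II. Fluctuations of traces

### A. Fixed times and proof of part (b)

**Lemma 2.** *For all $t\geq1$ and all $D$, $\mathbb E|p_t|^2\le Ct^2$. Any finite set of the $p_t$, $t\ge1$, converges in law and in moments to independent centered complex Gaussians with $\mathbb E|p_t|^2=ts_t$.*

The case $d=1$ is the Diaconis–Shahshahani theorem for the CUE [13].

*Proof.* Concentration gives $\mathbb E|p_t|^n\le C_nt^n$. For fixed $t\ge1$ and $u\ne0$, Eqs. (S1), (S3) and Lemma 1(i) give, on $\Omega$,

$$\sum_k\partial_k\mathrm{tr}(U^te_k)=\frac{iD}{d^2}\big[p_t+O(\ell^4/D)\big],\qquad \sum_k\mathrm{tr}(U^te_k)\,\partial_kp_u=-\frac{iD}{d^2}\big[ts_t\,\delta_{u,-t}+o(1)\big].$$

Let $\phi$ be a polynomial in the $p_u$ and $\bar p_u=p_{-u}$. The identity $\mathbb E\sum_k\partial_k[\mathrm{tr}(U^te_k)\phi]=0$ becomes

$$\mathbb E[p_t\phi]=ts_t\,\mathbb E[\partial\phi/\partial\bar p_t]+o(1).$$

Together with its complex conjugate, this is Wick's recursion for the stated Gaussians. ∎

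Part (b) follows. If $s_t=0$ for some $t$, then $p_t\to0$ in probability, whereas under the CUE it has a continuous limit law. If $s_t\not\to1$, there is a $c>0$ such that infinitely many $t$ have $s_t\ge1+c$, or infinitely many have $s_t\le1-c$. Average $|p_t|^2/t$ over $n$ of these times. In the two limit laws, the means of this average differ by at least $c$, and the variances are at most $d^4/n$. Apply Chebyshev's inequality and let $n\to\infty$.

From now on we assume (3).

### B. Long strings

**Lemma 3.** *Let $v=\sigma_{i_1}(t_1)\cdots\sigma_{i_m}(t_m)$ be a string with $m\ge2$, all times in $2L\mathbb Z$, and $t_m\ne t_1$. Then $\mathbb E|\mathrm{tr}\,v|^2=O(1)$. If all times are distinct, then, uniformly in the times,*

$$\mathbb E|\mathrm{tr}\,v|^2=\sum_{u\in\mathbb Z}\prod_{j=1}^m\langle\sigma_{i_j}\Phi^{|u|}\sigma_{i_j}\rangle+o(1).$$

*Proof.* Rotate and shift $v$ so that $t_1$ is maximal and all times are positive. Cut at $h=t_1-L$, which is not a time of $v$. If $v'$ is a nonempty segment of $v$, then each $\sigma_\mu(h)v'$ is a nonempty string, so $E_hv'=O(\epsilon)$. Hence (S4) gives

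$$\sum_k\partial_k\mathrm{tr}(v\,e_k(h))=\frac{iD}{d^2}\big[\mathrm{tr}\,v+O(\ell^6/D)\big],\qquad \mathrm{tr}\,v=O(\ell^3).$$

Let $v_j$ be the cyclic rotation of $v$ that starts at letter $j$, and read indices modulo $m$. By (S2),

$$\partial_\xi\,\mathrm{tr}\,v=i\sum_{j,u}c_j(u)\,\mathrm{tr}(\xi(u)v_j),\qquad c_j(u)=1_{u\le t_j}-1_{u\le t_{j-1}} .$$

Insert both formulas into $\mathbb E\sum_k\partial_k[\mathrm{tr}(v\,e_k(h))\,\overline{\mathrm{tr}\,v}]=0$. The second relation in (S1) yields

$$\mathbb E|\mathrm{tr}\,v|^2=\sum_{j,u}c_j(u)\sum_\mu\mathbb E\big\langle\sigma_\mu(h)\,v\,\sigma_\mu(h)\,v_j^\dagger(h-u)\big\rangle+O(\ell^9/D).$$

There are $O(\ell)$ nonzero terms, so errors $O(\epsilon)$ in each add up to $o(1)$.

For $\mu\ne0$, the bracket pairs strings of lengths $m+2$ and $m$, and is $O(\epsilon)$ by (S7). For $\mu=0$, it equals

$$\prod_{l=1}^m\big\langle\sigma_{i_{l+j-1}}\,\sigma_{i_l}(t_l-t_{l+j-1}+u-h)\big\rangle+O(\epsilon).$$

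By Lemma 1(i) and (S6), factor $l$ is bounded by $C\rho^{|t_l-t_{l+j-1}+u-h|}+O(\epsilon)$. The sum over $u$ is therefore $O(1)$.

Now let the times be distinct. If $j\ne1$, the differences $t_l-t_{l+j-1}$ are nonzero multiples of $2L$ with sum zero. They take both signs, so for every $u$ one factor is $O(\epsilon)$. If $j=1$, the differences vanish, and $c_1(u)=1$ for $|u-h|<L$. Lemma 1(i) and dominated convergence finish the proof. ∎

## III. A Ward identity on the full unitary group

Put $\kappa_u=\mathrm{Tr}\,\Phi^u-1=\sum_i\langle\sigma_i\Phi^u\sigma_i\rangle$ for $u\ge0$. Then $|\kappa_u|\le C\rho^u$, and $\kappa_u\ne-1$ by (3). Define maps on $D\times D$ matrices by

$$\mathcal R_t\,y=\sum_i\sigma_i(t)\,y\,\sigma_i(t),\qquad\text{so that }\ 1+\mathcal R_0=d^2\Pi .$$

Let $T=\lceil D^{1/400}\rceil$ and $I_j=\{2Ln:(j-1)T<n\le jT\}$. Let $\mathcal P_m$ be the average of $\mathcal R_{t_1}\cdots\mathcal R_{t_m}$ over independent uniform times $t_j\in I_j$, with $\mathcal P_0=1$. For fixed $m$ and large $D$, all these times are at most $\ell_0=D^{1/200}$. For a real polynomial $q(x)=\sum_m q_mx^m$, write $\mathcal P[q]=\sum_mq_m\mathcal P_m$.

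### A. The remainder

**Lemma 4.** *If $q$ is fixed and divisible by $x^{801}$, then $\mathbb E|\mathcal P[q]|^2\to\sum_{u\in\mathbb Z}q(\kappa_{|u|})^2$.*

*Proof.* The map $y\mapsto vyv^\dagger$ has trace $|\mathrm{tr}\,v|^2$. Thus $\mathrm{Tr}(\mathcal P_m^\dagger\mathcal P_{m'})$ is the average over times of $\sum|\mathrm{tr}(w^\dagger w')|^2$. Here $w,w'$ are strings of lengths $m,m'\ge801$, and the sum runs over their labels $i$. There are three cases.

1. All $m+m'$ times are distinct. This has probability $1-O(1/T)$. By Lemma 3, the expected sum over labels is $\sum_u\kappa_{|u|}^{m+m'}+o(1)$.

2. The two sets of times coincide. This has probability at most $T^{-801}$, and contributes $O(D^2T^{-801})=o(1)$.

3. Some time is repeated and some time occurs only once. This has probability $O(1/T)$. Multiply out cyclically adjacent letters of equal time, expand in the basis, and repeat. The letter with the unrepeated time survives. We obtain a bounded combination of single traceless letters and of strings covered by Lemma 3. The contribution is $O(1/T)$.

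Summing with weights $q_mq_{m'}$ proves the lemma. ∎

### B. The force

Call a smooth map $X$ from $U(D)$ to Hermitian matrices *equivariant* if $X(QUQ^\dagger)=QX(U)Q^\dagger$ for all unitary $Q$. Let $H$ be the complex-linear map $\xi\mapsto\partial_\xi X$, so that $\mathrm{Tr}\,H$ is the divergence of $X$.

Taking $Q=U$ shows that $X$ commutes with $U$. It also gives $X(Ue^{is\xi(1)})=UX(Ue^{is\xi})U^\dagger$, so $H$ commutes with the time shift $y\mapsto y(1)$.

**Lemma 5.** *We have $\mathbb E\,\mathrm{Tr}[H(\mathcal P_0+\mathcal P_1)]=0$. For fixed $m\ge1$, uniformly over equivariant $X$,*

$$\mathbb E\,\mathrm{Tr}[H(\mathcal P_m+\mathcal P_{m+1})]=\mathbb E\,\mathrm{tr}(X\nabla S_m)+o(\sqrt D)\sup|X|,\qquad S_m=\sum_{u\ge1}\kappa_u^m\frac{|p_u|^2}{u}.$$

*Proof.* Because $H$ commutes with the time shift, $\mathrm{Tr}(H\mathcal R_{t_1}\cdots\mathcal R_{t_m})$ is invariant under a common shift of the times. We may thus use the windows $I_2,\dots,I_{m+1}$ for $\mathcal P_m$, add $\mathcal P_{m+1}$, and shift the earliest time to zero. The left side becomes an average of terms

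$$d^2\,\mathbb E\,\mathrm{Tr}\big[H\,\Pi\,\mathcal R_{t_1}\cdots\mathcal R_{t_m}\big],\qquad 0<t_1<\dots<t_m\le\ell_0,\quad t_j\in2L\mathbb Z .$$

Put $w=\sigma_{i_m}(t_m)\cdots\sigma_{i_1}(t_1)$, and let $\sum_w$ denote the sum over labels. Integration by parts shows that such a term equals

$$d^2\sum_{w,k}\mathbb E\,\mathrm{tr}\big(we_kw^\dagger\,\partial_kX\big)=-\mathbb E\,\mathrm{tr}\big[X(Y+Y^\dagger)\big],\qquad Y=d^2\sum_{w,k}(\partial_kw)\,e_k\,w^\dagger .$$

For $m=0$ we have $Y=0$, which proves the first assertion.

For $m\ge1$, factor $w=w'_uw''_u$, where $w'_u$ contains the letters with times $\ge u$. Then $\partial_\xi w=i\sum_{u=1}^{t_m}[\xi(u),w'_u]\,w''_u$, and (S1) gives the exact formula

$$Y=i\sum_{w,\mu}\sum_{u=1}^{t_m}\Big[\mathrm{tr}(\sigma_\mu U^{-u}w)-\mathrm{tr}(\sigma_\mu U^{-u}w''_u)\,w'_u\Big]\sigma_\mu(u)\,w^\dagger(u)\,U^u .\tag{S8}$$

This is a sum of $O(\ell_0)$ terms $c\,z\,U^u$, where $z$ is a word with times in $[0,2\ell_0]$. Each scalar $c$ has mean zero, since $u\neq0$, and is $O(\ell_0\sqrt D)$-Lipschitz. Hence $\mathbb E|c|=O(\ell_0)$.

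We first replace each $z$ by $\langle z\rangle$. Since $X$ commutes with $U$, the trace against $X$ is unchanged if $z-\langle z\rangle$ is replaced by its time average

$$\bar z=\frac1\ell\sum_{t=1}^\ell\big(z(t)-\langle z\rangle\big).$$

By Lemma 1(ii), two terms of this sum whose values of $t$ differ by at least $3\ell_0$ have normalized inner product $O(\epsilon)$. So $|\bar z|^2=O(D\ell_0/\ell)$ on $\Omega$. The total cost of the replacement is

$$O\big(\ell_0^2\sqrt{D\ell_0/\ell}\,\big)\sup|X|=o(\sqrt D)\sup|X| .$$

Errors $O(\epsilon)$ in $\langle z\rangle$ cost less than this.

We now evaluate $\langle z\rangle$. In the first term of (S8), the letter at time $t_m+u$ is isolated. It is also isolated in the second term when $u\ge L$. When $u<L$, we have $w'_u=w$ and $w''_u=1$, and the letter $\sigma_\mu(u)$ is isolated unless $\mu=0$. For the remaining terms, (S7) and Lemma 1(i) give

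$$\sum_w\langle w\,w^\dagger(u)\rangle=(\mathrm{Tr}\,\Phi_V^u-1)^m+O(\epsilon).$$

By (S6) and $\mathbb E|p_u|\le Cu$, we may replace $\Phi_V$ by $\Phi$ and extend the sum to all $u\ge1$. The cost is again $o(\sqrt D)\sup|X|$. Thus $-(Y+Y^\dagger)$ may be replaced by

$$i\sum_{u\ge1}\kappa_u^m\big(\bar p_uU^u-p_uU^{-u}\big).$$

This equals $\nabla S_m$, because $\nabla p_u=iuU^u$. ∎

### C. Assembling the identity

**Proposition 6.** *Uniformly over equivariant $X$,*

$$\big|\mathbb E[\mathrm{Tr}\,H+\mathrm{tr}(X\nabla S)]\big|\le o(1)\,\big(\sup|H|+\sqrt D\,\sup|X|\big).\tag{S9}$$

*Proof.* For $n\ge801$, take

$$q(x)=(-x)^n\prod_{u\ge0:\ |\kappa_u|>1/2}\frac{\kappa_u-x}{\kappa_u+1}.$$

By (3), the product is finite and its denominators do not vanish. We have $q(-1)=1$ and

$$\sum_{u\ge0}(1+u)\,|q(\kappa_u)|\le C2^{-n},$$

with $C$ independent of $n$. Write $1=q(x)+(1+x)r(x)$, where $r(x)=\sum_m r_mx^m$ is a polynomial with $r_0=1$. Then

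$$1=\mathcal P[q]+\sum_mr_m(\mathcal P_m+\mathcal P_{m+1}).$$

Since $r(\kappa_u)=(1-q(\kappa_u))/s_u$, we also have

$$\sum_{m\ge1}r_mS_m=-S-\tilde S,\qquad \tilde S=\sum_{u\ge1}\frac{q(\kappa_u)}{s_u}\frac{|p_u|^2}u .$$

Lemma 5 now gives

$$\mathbb E[\mathrm{Tr}\,H+\mathrm{tr}(X\nabla S)]=\mathbb E\,\mathrm{Tr}(H\mathcal P[q])-\mathbb E\,\mathrm{tr}(X\nabla\tilde S)+o(\sqrt D)\sup|X| .$$

By Lemma 4, the first term on the right is bounded by $(C2^{-n}+o(1))\sup|H|$. The second is bounded by $C2^{-n}\sqrt D\sup|X|$. Let $D\to\infty$ and then $n\to\infty$. ∎

## IV. From the Ward identity to total variation

### A. A dimension-free estimate

Let $f_\alpha$ be an orthonormal basis of all Hermitian $D\times D$ matrices. Put $\partial_\alpha=\partial_{f_\alpha}$, $\Delta=\sum_\alpha\partial_\alpha^2$ and $\nabla^2F=(\partial_\alpha\partial_\beta F)$. Unmarked integrals are over Haar probability measure on $U(D)$. The $\partial_\alpha$ are skew-adjoint and commute with $\Delta$, so

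$$\int|\nabla^2F|^2=\int(\Delta F)^2 .\tag{S10}$$

The next lemma is in the spirit of Allard's constancy lemma [14]. Its proof adapts the obstacle-problem decomposition of Ouyang, Spector and Stockdale [15]. Related second-order estimates in Gaussian space appear in Ref. [16].

**Lemma 7.** *Let $\nu$ be a probability measure on $U(D)$ such that $|\int\Delta F\,d\nu|\le\delta\sup|\nabla^2F|$ for all smooth real $F$. Then $\|\nu-\mathrm{Haar}\|_{\rm TV}\le2\delta^{2/3}$.*

*Proof.* We may assume $0<\delta<1$. By the Hahn–Banach and Riesz theorems, $\int\Delta F\,d\nu$ is the integral of $\nabla^2F$ against a matrix-valued measure of mass at most $\delta$. Smooth both measures with the heat semigroup, which commutes with the $\partial_\alpha$. We obtain a smooth probability density $f$ and a smooth matrix field $M$ with

$$\int f\,\Delta F=\int M\cdot\nabla^2F,\qquad\int|M|\le\delta .$$

Total variation is lower semicontinuous as the smoothing is removed. It therefore suffices to bound $\int(1-f)_+$.

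Put $\tau=\delta^{1/3}$. Over matrix fields $\psi$ in the Sobolev space $W^{1,2}$, minimize

$$\int\Big(\tfrac12\sum_\alpha|\partial_\alpha\psi|^2+\tau|\psi|-M\cdot\psi\Big).$$

This functional is convex and continuous. It is coercive by the Poincaré inequality, since $|\int M|<\tau$. A minimizer thus exists and satisfies

$$M=B-\Delta\psi,\qquad|B|\le\tau,\qquad B=\tau\psi/|\psi|\ \text{ on }A=\{\psi\ne0\}.$$

Elliptic regularity gives $\psi\in W^{2,2}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice shows that all second derivatives of $\psi$ vanish almost everywhere off $A$. In particular, $B=M$ there.

Test the equation against $\psi/\sqrt{|\psi|^2+a^2}$. This is the gradient of a convex function of $\psi$, so the term $-\Delta\psi$ contributes a nonnegative amount. Letting $a\to0$ gives $\tau\,\mathrm{Haar}(A)\le\int_A|M|$. Hence

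$$\mathrm{Haar}(A)\le\delta/\tau,\qquad\int|B|\le\delta,\qquad\int|B|^2\le\tau\delta .$$

The function $\zeta=\sum_{\alpha\beta}\partial_\beta\partial_\alpha\psi_{\alpha\beta}$ has mean zero and vanishes almost everywhere off $A$. Integration by parts gives

$$\int(f-1+\zeta)\,\Delta F=\int B\cdot\nabla^2F .$$

The functions $\Delta F$ are dense among mean-zero functions in $L^2$. By (S10), $\int(f-1+\zeta)^2\le\tau\delta$. Splitting the integral over $A$ and its complement, we find

$$\int(1-f)_+\le\delta/\tau+\sqrt{\tau\delta}=2\delta^{2/3}.\qquad∎$$

We identify spectral laws with conjugation-invariant measures on $U(D)$. Ours are also invariant under $U\to e^{i\varphi}U$. For such measures, the hypothesis of Lemma 7 need only be checked for $F$ with both invariances, because averaging commutes with $\Delta$ and does not increase $\sup|\nabla^2F|$.

For these $F$ the gradient is traceless, and

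$$\sum_{\alpha\beta}\big([\partial_\alpha,\partial_\beta]F\big)^2=\sum_\alpha\big|[f_\alpha,\nabla F]\big|^2=2D|\nabla F|^2 .$$

It follows that

$$\sqrt D\,|\nabla F|\le\sqrt2\,|\nabla^2F| .\tag{S11}$$

### B. Proof of part (a)

Let $\Sigma=\sum_{t\geq1}\rho^t|p_t|^2/t$. Since $|1-1/s_t|\le C\rho^t$, the Cauchy–Schwarz inequality gives

$$|S|\le C\Sigma,\qquad|\nabla S|+|\nabla\Sigma|\le C\sqrt{D\Sigma}.\tag{S12}$$

By Lemma 2, the pair $(S,\Sigma)$ converges in law. In the limit, the $|p_t|^2/t$ are replaced by independent exponential variables $x_t$. Their means are $s_t$ under $P_U$ and $1$ under $P_{\rm CUE}$. Write $\mathbb E_1$ for the second limit law. The first has density $e^S/Z$ with respect to it.

We also need a uniform moment bound. Let $\pi$ be a partition with $n_t$ parts equal to $t$. Expanding the power sum $\prod_tp_t^{n_t}$ in Schur functions, as in Ref. [13], gives

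$$\mathbb E_{\rm CUE}\prod_t|p_t|^{2n_t}=\sum_{\lambda:\ \text{at most }D\text{ rows}}\chi^\lambda(\pi)^2\le\prod_tt^{n_t}n_t!,$$

where $\chi^\lambda$ are the characters of the symmetric group. Put $c_t=(1-1/s_t)_+$. These numbers are summable and at most $1-d^{-2}$. Expanding the exponential, we find a constant $a>1$ such that, for all $D$,

$$\mathbb E_{\rm CUE}\,e^{aS}\le\prod_t(1-ac_t)^{-1}<\infty .\tag{S13}$$

Choose a smooth function $0\le\eta\le1$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\eta_R=\eta(\Sigma/R)$. For an invariant $F$, apply Proposition 6 to

$$X=e^{-S}\eta_R\,\nabla F .$$

By (S11) and (S12), $\sup|H|+\sqrt D\sup|X|\le C_R\sup|\nabla^2F|$. Moreover,

$$\mathrm{Tr}\,H+\mathrm{tr}(X\nabla S)=e^{-S}\eta_R\,\Delta F+e^{-S}\,\mathrm{tr}(\nabla\eta_R\nabla F).$$

The last term is bounded by $CR^{-1/2}e^{-S}\eta_{2R}\sup|\nabla^2F|$, with $C$ independent of $R$. The masses $m_R=\mathbb E[e^{-S}\eta_R]$ converge to $Z^{-1}\mathbb E_1\eta_R\le Z^{-1}$. Therefore

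$$\big|\mathbb E[e^{-S}\eta_R\,\Delta F]\big|\le\big(CR^{-1/2}+o(1)\big)\sup|\nabla^2F| .$$

For large $R$, Lemma 7 applied to $m_R^{-1}e^{-S}\eta_RP_U$ gives

$$\limsup_{D\to\infty}\big\|e^{-S}\eta_RP_U-m_RP_{\rm CUE}\big\|_{\rm TV}\le CR^{-1/3}.$$

Fix $R'$ and take $R\ge2R'$. Multiply the signed measure above by $e^S\eta_{R'}$, which is bounded independently of $D$ and $R$. We have $\eta_R\eta_{R'}=\eta_{R'}$, and $\mathbb E_1\eta_R\to1$ as $R\to\infty$. Letting $R\to\infty$ therefore shows that, for each $R'$,

$$\big\|\eta_{R'}\,(P_U-Z^{-1}e^SP_{\rm CUE})\big\|_{\rm TV}\to0 .$$

The set $\{\Sigma>R'\}$ has probability $O(1/R')$ under both $P_U$ and $P_{\rm CUE}$, by Lemma 2. By (S13) and Hölder's inequality, its mass under $e^SP_{\rm CUE}$ also tends to zero as $R'\to\infty$, uniformly in $D$. This proves (5).

If $P_{\rm CUE}(A_D)\to0$, then $P_U(A_D)\to0$ by (5), (S13) and Hölder's inequality. The converse follows from (5) and the tightness of $S$ under the CUE. Finally, (5) and (S13) give

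$$\|P_U-P_{\rm CUE}\|_{\rm TV}\to\tfrac12\,\mathbb E_1|1-e^S/Z|,$$

which is (6). This limit is less than $1$ because the density $e^S/Z$ is positive. It vanishes exactly when $S$ is constant, that is, when every $s_t$ equals $1$. ∎

## V. The Gaussian coupling

Let $V=e^{-iG}$ with $G=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix}$. The matrix elements of $\Phi_V$ are $O(D^{-1/2})$-Lipschitz in $W$. By the Gaussian Poincaré inequality their variances are $O(D^{-2})$, so it suffices to compute the mean channel.

The symmetry $W\to e^{i\varphi}W$ makes $\mathbb E\,\Phi_V$ commute with rotations about the $3$-axis. Since it also preserves traces, $\sigma^\pm$ and $\sigma_3$ are eigenvectors. The spectral distribution of $G$ converges to the semicircle law of radius $2\sqrt\gamma$, and so

$$\langle\cos tG\rangle\to\frac{J_1(2t\sqrt\gamma)}{t\sqrt\gamma}.$$

From $V\sigma_3V^\dagger=V^2\sigma_3$, the eigenvalue on $\sigma_3$ is $\mathbb E\langle\cos2G\rangle\to\lambda_3$.

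The diagonal blocks of $V$ are $A=\cos\sqrt{WW^\dagger}$ and $A'=\cos\sqrt{W^\dagger W}$. The eigenvalue on $\sigma^\pm$ is $D_0^{-1}\mathbb E\,\mathrm{tr}(AA')$. Replacing $W$ by $QW$, with $Q$ Haar distributed, rotates $A$ and fixes $A'$. The eigenvalue is therefore $\mathbb E[\langle\cos G\rangle^2]\to\lambda_\perp$. This proves (7).

For $\gamma>0$ we have $0\le\lambda_\perp<1$ and $|\lambda_3|<1$, so (3) holds. If $\delta_\Phi=0$, then $s_2=1$, which forces $J_1(y)=J_1(2y)=0$ at $y=2\sqrt\gamma$.

Let $j_n$ be the positive zeros of $J_1$. By Sturm comparison, consecutive zeros are more than $\pi$ apart. Thus $j_n-n\pi$ increases from $j_1-\pi=0.219\ldots\,\pi$ to its limit $\pi/4$ [17]. Modulo $\pi$, every zero lies in $(0.21\pi,0.25\pi)$, and its double lies in $(0.42\pi,0.5\pi)$. The double of a zero is therefore never a zero, which proves (8).

## References

[1] A. Altland, F. Divi, T. Micklitz and M. Rezaei, *Freeness reined in by a single qubit*, arXiv:2512.13803.

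[2] F. Fritzsch and P. W. Claeys, *Free probability in a minimal quantum circuit model*, arXiv:2506.11197.

[3] A. Chan, A. De Luca and J. T. Chalker, Phys. Rev. X **8**, 041019 (2018).

[4] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

[5] *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.

[6] A. Figalli and A. Guionnet, Acta Math. **217**, 81 (2016).

[7] R. A. Jalabert, J.-L. Pichard and C. W. J. Beenakker, Europhys. Lett. **24**, 1 (1993).

[8] V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[9] G. Ben Arous and P. Bourgade, Ann. Probab. **41**, 2648 (2013).

[10] R. Chhaibi, T. Madaule and J. Najnudel, Duke Math. J. **167**, 2243 (2018).

[11] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[12] D. Voiculescu, Adv. Math. **146**, 101 (1999).

[13] P. Diaconis and M. Shahshahani, J. Appl. Probab. **31A**, 49 (1994).

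[14] W. K. Allard, Proc. Sympos. Pure Math. **44**, 1 (1986).

[15] Y. Ouyang, D. Spector and C. B. Stockdale, *A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$*, arXiv:2608.18068.

[16] F. Chen, S. Chewi, J. Lu and M. S. Zhang, *Sharp Gaussian divergence and Bernstein–Markov inequalities*, arXiv:2609.32851.

[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge University Press, 1944), Ch. XV.
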